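# A short proof of the mean squared error expansion for density-weighted average derivatives

Claude

*Autonomous unpublished manuscript*

The mean squared error of the kernel estimator of a density-weighted average derivative has three leading terms, of orders $n^{-1}$, $n^{-2}h^{-d-2}$ and $h^{2k}$. Härdle and Tsybakov (1993) obtained them for a compactly supported $C^1$ product kernel of order $k$, a compactly supported $C^{k+1}$ density, a $C^{k+1}$ regression function and a bounded conditional variance. We give a short, self-contained proof of their theorem. An exchange of two observations shows that all three terms come from smoothing a single function. This removes the conditional second moment from the usual U-statistic argument. The bound on the conditional variance can be replaced by a finite second moment of the response.

## 1. Average derivatives and the choice of bandwidth

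Let $m(x)=\mathrm E(Y\mid X=x)$ be the regression of a real response $Y$ on a vector $X\in R^d$ with density $f$. The density-weighted average derivative is

$$\delta=\mathrm E\big(f(X)\,m'(X)\big),\tag{1.1}$$

where a prime denotes the gradient. If $m$ depends on $x$ only through an index $x^T\beta$, then $\delta$ is a multiple of $\beta$. An estimate of a nonzero $\delta$ therefore recovers $\beta$ up to scale [see Powell, Stock, and Stoker (1989) and Härdle and Stoker (1989)].

The kernel estimator of $\delta$ depends on a bandwidth $h$. Härdle and Tsybakov (1993) measured this dependence by expanding the mean squared error. Their proof separates the regression function from the noise, sorts the covariances into four cases, and uses four lemmas. It produces terms in $m^2$ that cancel at the end.

The shortest earlier route known to us, and the closest to ours, is that of Powell and Stoker (1996) [see also Cattaneo, Crump, and Jansson (2010, 2014)]. It writes the estimator as a sum over pairs, following Powell, Stock, and Stoker (1989), and applies the variance formula of Hoeffding (1948). Two separate computations remain. The conditional mean of a summand, given one observation, yields the bias and the term of order $n^{-1}$. Its conditional second moment yields the third term, but involves a local average of a further unknown function, $v(x)=\mathrm E(Y^2\mid X=x)$.

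It is customary to assume that $v$ is regular. For instance, Cattaneo, Farrell, Jansson, and Masini (2024, Assumption 1(f)), who study finer expansions, take it to be twice differentiable. In the theorem of Härdle and Tsybakov $v$ may be discontinuous. The second computation then needs an additional approximation argument, such as the continuity of translations in $L^1$.

We keep the sum over pairs, the variance formula and the expansion of the conditional mean. None of these is new, and all are proved below. The simplification is that the conditional second moment need not be computed at all. Exchanging two observations replaces $(Y_2-Y_1)^2$ by $-2Y_1(Y_2-Y_1)$, which is linear in $Y_2$. The formula for the conditional mean then applies again, to the same function

$$g(x)=(m(x)-Y_1)\,f(x).$$

Thus $v$ never appears, and nothing has to be cancelled. The exchange is the familiar identity for the Dirichlet form of a reversible Markov chain [cf. Levin, Peres, and Wilmer (2009, ch. 13)]. We have not seen it used for this purpose.

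Section 2 states the theorem and section 3 proves it. The appendix contains the one calculus lemma that is needed.

## 2. The mean squared error of the estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Given a one-dimensional kernel $K$ and a bandwidth $h>0$, put

$$\mathscr K(u)=\prod_{j=1}^dK(u_j),\qquad \mathscr K_h(u)=h^{-d}\mathscr K(u/h),$$

and let $\mathscr K_h'$ be the gradient of $\mathscr K_h$. The estimator is

$$\hat\delta_n=-\frac2n\sum_{i=1}^nY_i\,\hat f_h'(X_i),\qquad \hat f_h'(x)=\frac1n\sum_{j=1}^n\mathscr K_h'(x-X_j).\tag{2.1}$$

The assumptions are those of Härdle and Tsybakov (1993):

(A1) $K$ is symmetric, continuously differentiable on $R$, and zero outside $[-1,1]$. In particular, it is bounded and $K'(0)=0$.

(A2) For some integer $k\ge2$, the moment $\int u^jK(u)\,du$ equals $1$ for $j=0$, vanishes for $0<j<k$, and equals $d_K\ne0$ for $j=k$.

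(A3) $f\in C^{k+1}(R^d)$, and $f$ has compact support.

(A4) $m\in C^{k+1}(R^d)$.

(A5) $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ is bounded on the support of $f$.

(A6) $h=h_n\to0$ and $n^2h_n^{d+2}\to\infty$.

Odd moments of a symmetric kernel vanish, so $k$ is even. We write $|\cdot|$ for the Euclidean norm, and define a vector-valued differential operator $D$ by

$$D\varphi=d_K\frac{(-1)^k}{k!}\sum_{j=1}^d\frac{\partial^k\varphi'}{\partial x_j^k}.\tag{2.2}$$

**Theorem.** *If (A1)–(A6) hold, then as $n\to\infty$,*

$$\mathrm E|\hat\delta_n-\delta|^2=Q_1n^{-1}+Q_2n^{-2}h_n^{-d-2}+Q_3h_n^{2k}+O\Big(\frac{h_n^k}n+\frac1{n^2}\Big)+o\Big(\frac1{n^2h_n^{d+2}}+h_n^{2k}\Big),$$

*where*

$$\begin{aligned}
Q_1&=4\Big[\mathrm E|f(X)m'(X)|^2-|\mathrm E(f(X)m'(X))|^2+\mathrm E\big(\sigma^2(X)|f'(X)|^2\big)\Big],\\
Q_2&=4C_K\int\sigma^2(x)f^2(x)\,dx,\\
Q_3&=4\Big|\int S_K(x)f(x)m(x)\,dx\Big|^2,
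\end{aligned}$$

*with $S_K=Df$ and $C_K=\int|\mathscr K'|^2=d\int(K')^2\,\big(\int K^2\big)^{d-1}$.*

*The conclusion still holds if (A5) is weakened to $\mathrm EY^2<\infty$ and (A6) to $h_n\to0$.*

*Choice of $h$.* Suppose that $Q_2,Q_3>0$. The sum of the two leading terms that depend on $h$ is then smallest at

$$h_n^*=\Big(\frac{(d+2)Q_2}{2kQ_3}\Big)^{1/(2k+d+2)}n^{-2/(2k+d+2)},$$

which is the bandwidth found by Härdle and Tsybakov.

## 3. Proof of the Theorem

By (A3) and (A4), $m$ is bounded on the support of $f$, so (A5) implies $\mathrm EY^2<\infty$. We use only (A1)–(A4), $\mathrm EY^2<\infty$ and $h=h_n\to0$.

Take $(X,Y)=(X_1,Y_1)$, and put $\varepsilon=Y-m(X)$ and

$$g(x)=(m(x)-Y)f(x).$$

Derivatives and convolutions of $g$ act on $x$, with $Y$ held fixed. For a random vector $\xi$ let $V(\xi)=\mathrm E|\xi-\mathrm E\xi|^2$. Covariances of vectors are formed with the scalar product.

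*The constants.* We have $g(X)=-\varepsilon f(X)$ and $g'(X)=f(X)m'(X)-\varepsilon f'(X)$. Since $\mathrm E(\varepsilon\mid X)=0$ and $\mathrm E(\varepsilon^2\mid X)=\sigma^2(X)$,

$$\delta=\mathrm E\,g'(X),\qquad Q_1=4V(g'(X)),\qquad Q_2=-4C_K\,\mathrm E(Yg(X)).\tag{3.1}$$

The operator $D$ has odd order $k+1$, so partial integration gives $\mathrm E\,Dg(X)=\int fD(mf)-\int mf\,Df=-2\int mf\,Df$. Hence

$$Q_3=|\mathrm E\,Dg(X)|^2.\tag{3.2}$$

*The exact error.* Because $\mathscr K_h'$ is odd, (2.1) can be written as

$$\hat\delta_n=\frac2{n^2}\sum_{i<j}p_{ij},\qquad p_{ij}=p_{ji}=(Y_j-Y_i)\,\mathscr K_h'(X_i-X_j).$$

Let $r=\mathrm E(p_{12}\mid X,Y)$. Given $(X,Y)$, the terms $p_{12}$ and $p_{13}$ are independent with mean $r$, so their unconditional covariance is $V(r)$. Each of the $n(n-1)/2$ terms shares exactly one index with $2(n-2)$ others, and is independent of each term with which it shares none. Adding the variance to the squared bias, we get

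$$\mathrm E|\hat\delta_n-\delta|^2=\frac{4(n-1)(n-2)}{n^3}V(r)+\frac{2(n-1)}{n^3}V(p_{12})+\Big|\mathrm Er-\delta-\frac{\mathrm Er}n\Big|^2.\tag{3.3}$$

*Reduction to $g$.* For any bounded measurable $L$, scalar or vector-valued,

$$\mathrm E\big[(Y_2-Y)L(X-X_2)\mid X,Y\big]=\int(m(x)-Y)L(X-x)f(x)\,dx=(L*g)(X).\tag{3.4}$$

The choice $L=\mathscr K_h'$ gives $r$. Now take $L=|\mathscr K_h'|^2$, which is even, and write

$$(Y_2-Y_1)^2=-Y_1(Y_2-Y_1)-Y_2(Y_1-Y_2).$$

After multiplication by $L(X_1-X_2)$, the two terms on the right differ only by the exchange of observations 1 and 2. They therefore have the same expectation, and (3.4) evaluates the first. Thus

$$r=(\mathscr K_h'*g)(X),\qquad \mathrm E|p_{12}|^2=-2\,\mathrm E\big[Y\,(|\mathscr K_h'|^2*g)(X)\big].\tag{3.5}$$

*The limit.* Since $g=mf-Yf$, the Lemma in the appendix, applied to $mf$ and to $f$, gives

$$\begin{aligned}
r&=g'(X)+h^kDg(X)+(1+|Y|)\,o(h^k),\\
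h^{d+2}(|\mathscr K_h'|^2*g)(X)&=C_K\,g(X)+(1+|Y|)\,o(1),
\end{aligned}$$

with nonrandom bounds on the $o$-terms. Moreover, $g(X)$, $g'(X)$ and $Dg(X)$ are bounded by a constant times $1+|Y|$, which is square integrable. Taking moments and using (3.1), (3.2) and (3.5), we find

$$4V(r)=Q_1+O(h^k),\qquad 2h^{d+2}\,\mathrm E|p_{12}|^2=Q_2+o(1),\qquad |\mathrm Er-\delta|^2=(Q_3+o(1))\,h^{2k}.$$

In particular, $\mathrm Er$ is bounded, so $V(p_{12})=\mathrm E|p_{12}|^2+O(1)$. The three terms of (3.3) are therefore, in order,

$$\frac{Q_1}n,\qquad\frac{Q_2+o(1)}{n^2h^{d+2}},\qquad(Q_3+o(1))\,h^{2k},$$

each up to an error $O(h^k/n+1/n^2)$. Their sum is the asserted expansion. ∎

## Appendix

**Lemma.** *Let (A1) and (A2) hold, and let $\varphi\in C^{k+1}(R^d)$ have compact support. Then, uniformly on $R^d$ as $h\to0$,*

$$\mathscr K_h'*\varphi=\varphi'+h^kD\varphi+o(h^k),\qquad h^{d+2}\,|\mathscr K_h'|^2*\varphi=C_K\,\varphi+o(1).$$

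*Proof.* We have $\mathscr K_h'*\varphi=\mathscr K_h*\varphi'$. After a change of variables, the two left-hand sides at a point $x$ are

$$\int\mathscr K(u)\,\varphi'(x-hu)\,du\qquad\text{and}\qquad\int|\mathscr K'(u)|^2\,\varphi(x-hu)\,du,$$

with both integrals taken over $[-1,1]^d$. The function $\varphi$ and its derivatives up to order $k+1$ are uniformly continuous. This gives the second assertion at once. It also gives Taylor's formula

$$\varphi'(x-hu)=\sum_{l=0}^k\frac{(-h)^l}{l!}(u\cdot\nabla)^l\varphi'(x)+o(h^k),$$

uniformly in $x\in R^d$ and $u\in[-1,1]^d$.

The integral of a monomial in $u$ against $\mathscr K$ is a product of moments of $K$. By (A2), the only monomials of degree at most $k$ with nonzero integral are $1$, with integral $1$, and $u_1^k,\dots,u_d^k$, each with integral $d_K$. Integrating Taylor's formula against $\mathscr K$ therefore leaves $\varphi'(x)+h^kD\varphi(x)+o(h^k)$. ∎
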